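# Federated Reinforcement Learning with Optimal Personalization under Latent Environmental Heterogeneity

Claude

*Autonomous unpublished manuscript*

## Abstract

We study federated reinforcement learning when the agents' environments belong to $k$ unknown types, which may differ arbitrarily. The goal is one history-dependent policy that adapts optimally to whichever environment runs it. With one episode per agent, this is the problem of learning a latent Markov decision process (MDP). We solve it with no assumption on closeness, separation, mixing or coverage. For $S$ states, $A$ actions and horizon $H$, our algorithm finds an $\varepsilon$-optimal policy from $(kSAH)^{O(k)}/\varepsilon^2$ episodes in time $(kSAH/\varepsilon)^{O(k)}$. To our knowledge, no polynomial-time algorithm was previously known even for $k=2$. A lower bound shows that the exponent in the sample bound is optimal up to a constant factor. When an agent can run two episodes, we show that the total number of episodes becomes polynomial in $k$ as well. In both cases the work divides evenly among the agents, and there is no heterogeneity bias.

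## 1 Introduction

Federated reinforcement learning (FRL) aims to reduce the experience each agent needs by pooling what many agents observe. Wang et al. (2024) asked whether this remains possible when the environments differ. For policy evaluation they proved a linear speedup, up to a bias that grows with the distance between the environments. They closed with two questions: how to go beyond TD learning, and how to obtain personalized policies when heterogeneity is large.

**Motivation and Scope of this Work.** Under large heterogeneity, an averaged environment is the wrong target. Suppose the first state reveals which of two environments an agent inhabits, and the two environments later reward opposite actions in the same states. A shared Markov policy loses half of the reward. A shared policy that remembers the first state loses nothing.

We therefore compete with the best *history-dependent* policy. Any rule by which an agent adapts a shared model to its own experience is such a policy. This leads to our question: *Can a federation efficiently learn the optimal way to personalize, when no agent has enough data to learn its own environment?*

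We treat tabular, finite-horizon environments of at most $k$ types. Unlike Wang et al., we do not use function approximation over states.

### 1.1 Our Contributions

1. **Polynomial-time learning of general latent MDPs.** Theorem 1 gives an algorithm, `FedProbe`, whose running time is polynomial for every fixed $k$. It uses $O(kH^2)$ communication rounds and uploads one symbol per episode. The same data support policy evaluation and control for every reward function.

2. **Optimality of the exponent.** Theorem 2 shows that about $(SAH/k)^{k-1}/\varepsilon^2$ episodes are necessary when episodes cannot be linked to agents.

3. **An exponential gain from a second episode.** Theorem 3 shows that polynomially many pairs of episodes suffice, with no coverage assumption.

4. **A new exploration argument.** Proposition 1 shows that polynomially many experiments, for fixed $k$, approximately span the beliefs reached by every policy. Its proof decomposes beliefs into nonnegative pieces of shrinking support. The types need not be identifiable.

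### 1.2 Related Work

1. **Heterogeneous FRL.** Jin et al. (2022) study a common Markov policy for different environments. Mangold et al. (2024) and Zhu et al. (2025) remove the bias of local updates and converge to the solution of an averaged equation. Labbi et al. (2026) converge to each agent's own solution, with a speedup when the agents are similar.

2. **Latent MDPs.** Kwon et al. (2021a) proved that a sample size exponential in $k$ is necessary. Kwon et al. (2021b, 2023) gave algorithms for types that share one transition kernel. Kausik et al. (2023) and Chen et al. (2024) assume separation between types. The closest result is that of Kwon et al. (2024), who obtain $(kSAH)^{O(k)}/\varepsilon^2$ episodes, up to logarithmic factors, for general latent MDPs. Their method searches over likelihood-based confidence sets of models and over policies, and has no known polynomial-time implementation. Even with a known model, planning is PSPACE-hard when $k$ is part of the input (Steimle et al., 2021).

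3. **Borrowed techniques.** Experiments that switch policy $O(k)$ times, and induction on the number of types, come from Kwon et al. (2023, 2024). Our lower bound adapts the construction of Kwon et al. (2021a). Our backward passes combine value vectors (Smallwood and Sondik, 1973), policy search by dynamic programming (Bagnell et al., 2003) and predictive tests (Littman et al., 2001). We prune with barycentric spanners (Awerbuch and Kleinberg, 2008) and directional kernels (Agarwal et al., 2004). Golowich et al. (2022) used spanners to explore observable POMDPs. Estimating second moments from two samples of one source is standard in mixture learning (Kong et al., 2020; Kausik et al., 2023).

## 2 Model and Problem Formulation

An episode has $H$ steps. We arrange states in layers of *nodes*. Layer $0$ contains a root $o$, and each of layers $1,\dots,H$ contains $S$ nodes. At a node $x$ before layer $H$, the agent takes one of $A$ actions $a$ and moves to a node $y$ in the next layer. The first move supplies the initial state.

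The *edge* $e=(x,a,y)$ pays a known reward $r_e\in[0,1]$. Unknown, environment-dependent rewards with finitely many values are covered by appending the last reward to the state.

**Assumption 1 (Latent heterogeneity).** The environments of the $N$ agents belong to at most $k$ types, where $k$ is known.

Let $w_m$ be the unknown fraction of agents of type $m$. Let $p_e\in[0,1]^k$ list the unknown transition probabilities of $e$ in the $k$ types, so that $\sum_y p_{(x,a,y)}=\mathbf 1$. We write $\circ$ for the coordinatewise product, and $p_\tau$ for the product of $p_e$ along a path $\tau$.

**Policies.** A policy $\pi$ maps the path so far to an action. Randomization does not improve the optimal value. We write $\tau\in\pi$ if $\tau$ is a path of any length, including zero, whose actions agree with $\pi$. The *belief* of a path from $o$ is $b_\tau=w\circ p_\tau$. If $\tau\in\pi$, it occurs with probability $\|b_\tau\|_1$.

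A *controller* is a policy stored as a layered graph. Each vertex carries a node and an action, and has one successor for each next node.

**Interaction.** In an *assignment*, the server picks an agent uniformly and independently and sends it a procedure. The agent runs one episode and returns an output. An algorithm that ignores agents' identities sees exactly a latent MDP with weights $w$. In a *paired assignment*, the chosen agent runs two episodes.

**Objective.** Let $J(\pi)$ be the expected total reward of $\pi$, averaged over the agents. We seek an *$\varepsilon$-optimal* controller $\hat\pi$, meaning $J(\hat\pi)\ge\max_\pi J(\pi)-\varepsilon$. Running times count arithmetic operations, with singular value decompositions and linear programs treated as polynomial-time primitives.

## 3 Heterogeneous Federated RL through Probes and Tests

The server never observes a type, but it can estimate certain inner products in $\mathbb R^k$.

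A **probe** at $x$ is a procedure that starts at $o$ and either aborts or stops at $x$. Its vector $u$ has entries $u_m=w_m\Pr_m(\text{it stops at }x)$. The empty probe at $o$ has vector $w$.

A **test** at $x$ is a procedure that starts at $x$ and outputs $-1$, $0$ or $1$. Its vector $f\in[-1,1]^k$ lists the expected output in each type.

We use one letter for a procedure and its vector. If we run $u$ and then $f$, and output $0$ on an abort, the mean output is $\langle u,f\rangle$.

### 3.1 Measurement

Fix a library $\mathcal B$ of probes at $x$, and a nonempty list $\mathcal F_y$ of tests at each node $y$ of the next layer. For $f\in\mathcal F_y$, the *column test* $(a,y,f)$ takes action $a$, runs $f$ if the next node is $y$, and otherwise outputs $0$. The matrix
$$
M\big(u;\,a,y,f\big)=\langle u,\;p_{(x,a,y)}\circ f\rangle,\qquad u\in\mathcal B,
$$
has rank at most $k$.

To **measure** $M$, which has $n$ entries, we estimate each entry to within $\delta/(2\sqrt n)$. We then take a best rank-$k$ approximation $\widetilde M$ in Frobenius norm. This at most doubles the Frobenius error, so every entry of $\widetilde M$ is within $\delta$ of $M$. We call such a measurement *accurate*.

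A linear combination $g$ of column tests has *weight $L$* if its coefficients have $\ell_1$-norm at most $L$. Its *signature* $\tilde g$ is the same combination of the columns of $\widetilde M$. Signatures are known to the server and lie in a space of dimension at most $k$.

The following norm says how well the library represents a vector $b\in\mathbb R^k$:
$$
\|b\|_{\mathcal B}=\min_{\lambda}\Big\{\delta\|\lambda\|_1+\Big\|b-\sum_{u\in\mathcal B}\lambda_uu\Big\|_1\Big\}\le\|b\|_1. \tag{1}
$$

**Lemma 1 (Signatures predict values).** *Suppose the measurement is accurate. For every $b$ there is a linear functional $\ell_b$ such that every combination $g$ of weight $L$ satisfies $|\langle b,g\rangle-\ell_b(\tilde g)|\le L\|b\|_{\mathcal B}$.*

### 3.2 Selection

A **candidate** at $x$ takes an action $a$, observes $y$, runs a test $f_y\in\mathcal F_y$, and multiplies the output by a sign $s_y$. It is a test of weight $S$, with vector
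$$
g=\sum_y s_y\,p_{(x,a,y)}\circ f_y .
$$
*Unsigned* candidates have all $s_y=1$. *Signed* candidates allow $s_y=\pm1$. There are exponentially many candidates, but few need to be kept.

**Lemma 2 (Spanners and kernels).** *Let $Z$ be a union of Minkowski sums of explicit finite lists, in a space of dimension at most $k$, and let $\eta\in(0,1]$. One can compute nonempty subsets $\mathcal N,\mathcal K\subseteq Z$, with $|\mathcal N|\le k$ and $|\mathcal K|\le(5k/\eta)^k$, such that every linear functional $\ell$ satisfies*
$$
\max_Z|\ell|\le2k\max_{\mathcal N}|\ell|,\qquad \max_Z\ell\le\max_{\mathcal K}\ell+\eta\max_Z|\ell|. \tag{2}
$$
*The time is polynomial in the input size and $(5k/\eta)^k$.*

We call $\mathcal N$ a *spanner* and $\mathcal K$ an *$\eta$-kernel*. To select candidates, we apply Lemma 2 to their signatures. Both lemmas are proved in Appendix A.

## 4 The `FedProbe` Algorithm

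Set
$$
\eta=\frac1{2H},\qquad \eta'=\frac{\varepsilon}{4H^2},\qquad \Lambda=128kS^3H^3,\qquad \delta=\frac{\varepsilon}{28HS\Lambda^k}.
$$

**Phase 1: Exploration.** At the root, let $\mathcal A^j_o=\mathcal B^j_o=\{w\}$ for all $j$. Elsewhere let $\mathcal B^0_y=\emptyset$. For $j=1,\dots,k$, and for each $y\ne o$ in increasing order of layers, do the following.

1. Put $\mathcal F_y=\{\mathbf 1\}$, and $\mathcal F_{y'}=\{\mathbf 0\}$ for the other nodes in the layer of $y$.
2. Visit the nodes $x$ of earlier layers in backward order. Measure with the library $\mathcal B^j_x$. Among the *unsigned* candidates, select an $\eta$-kernel $\mathcal F_x$ and a spanner $\mathcal N^j_{x\to y}$.
3. Each $g\in\mathcal N^j_{x\to y}$ outputs $1$ exactly when it reaches $y$, so it extends a probe at $x$ to a probe at $y$. A single edge does the same. Define
$$
\begin{aligned}
\mathcal A^j_y&=\mathcal B^{j-1}_y\cup\{u\circ g:\ x\text{ earlier than }y,\ u\in\mathcal B^{j-1}_x,\ g\in\mathcal N^j_{x\to y}\},\\
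\mathcal B^j_y&=\mathcal A^j_y\cup\{u\circ p_{(z,a,y)}:\ (z,a,y)\text{ an edge},\ u\in\mathcal A^j_z\}.
\end{aligned}\tag{3}
$$

**Phase 2: Features.** In layer $H$, put $\mathcal T_x=\{\mathbf 1\}$. Visit the other nodes in backward order. At $x$, measure with the library $\mathcal B^k_x$ and the lists $\mathcal T_y$. Let $\mathcal T_x$ be an $\eta$-kernel of the *signed* candidates, together with one candidate that always outputs $1$.

**Phase 3: Planning.** This phase uses no new episodes. A value vector at $x$ is stored through its coefficients, $\alpha=\sum_{f\in\mathcal T_x}\theta_ff$. In layer $H$, put $\Theta_x=\{\mathbf 0\}$. Visit the other nodes in backward order.

1. Select an $\eta'$-kernel of the signatures of the *targets*
$$
t=\sum_yp_{(x,a,y)}\circ\big(r_{(x,a,y)}\mathbf 1+\alpha_y\big),\qquad a\text{ an action},\ \alpha_y\in\Theta_y. \tag{4}
$$
2. *Fit* each selected target: minimize $\|\theta\|_1$ subject to $\sum_{f\in\mathcal T_x}\theta_f\tilde f=\tilde t$. Add $\alpha=\sum_f\theta_ff$ to $\Theta_x$. Give it a controller vertex that takes action $a$ and then moves to the vertex of $\alpha_y$.

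Return the root vertex whose signature is largest in the coordinate of the empty probe.

To evaluate a given controller, skip the selection and fit the target (4) at each of its vertices. Report the same coordinate at the root.

## 5 Main Results and Analysis

Throughout, $\varepsilon,\zeta\in(0,1)$.

**Theorem 1 (Main Result).** *Let $\Gamma=(2kSAH)^{Ck}$, where $C$ is an absolute constant. `FedProbe` uses at most $\Gamma\varepsilon^{-2}\log(2/\zeta)$ assignments in at most $kH^2+H$ rounds, and never uses the agents' identities. With probability at least $1-\zeta$, the following hold simultaneously for all reward functions.*

1. *It returns an $\varepsilon$-optimal controller, in total time $\Gamma\varepsilon^{-Ck}\log(2/\zeta)$.*
2. *Given any controller with $n$ vertices, it computes its value to within $\varepsilon$, in additional time $\Gamma n$.*

**Discussion.** For fixed $k$, all resources are polynomial in $S,A,H$ and $1/\varepsilon$. No bound depends on the distances between types or on their frequencies.

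If $n$ assignments are made, Bernstein's inequality shows that every agent receives at most $2n/N+O(\log(N/\zeta))$ of them, with probability $1-\zeta$. Thus the speedup is linear until each agent's load is logarithmic.

The exponential dependence on $k$ cannot be avoided with unlinked episodes.

**Theorem 2 (Lower Bound).** *Let $k\ge2$, $S\ge4$, $A\ge3$, $H\ge2k\lceil\log_2S\rceil$ and $\varepsilon\le1/(8k)$. Suppose an algorithm observes $n$ complete episodes, each from an independently drawn type. If it returns an $\varepsilon$-optimal policy with probability at least $3/4$ on every instance, then*
$$
n\ge\frac1{96k\varepsilon^2}\Big(\frac{SAH}{48k}\Big)^{k-1}.
$$

In a federation, an agent keeps its environment between episodes. Two episodes are enough to escape this lower bound.

**Theorem 3 (Two Episodes).** *There is an algorithm that returns an $\varepsilon$-optimal controller with probability $1-\zeta$, using $\mathrm{poly}(k,S,A,H,1/\varepsilon)\log(2/\zeta)$ paired assignments and time $(2kSAH/\varepsilon)^{O(k^2)}\log(2/\zeta)$.*

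**Discussion.** In the range of Theorem 2, when $SAH\ge(48k)^2$, the single-episode sample complexity is $(SAH)^{\Theta(k)}/\varepsilon^2$. A second episode makes it polynomial in all parameters. The theorems are proved in Appendices C, D and E.

### 5.1 Main Technical Challenges and Overview of the Analysis

**Challenges.** To reach a node in a particular type, the server seems to need that type's transitions. To learn those transitions, it must reach the nodes and tell the types apart, which may be impossible. Moreover, losing a constant factor at each layer would make the cost exponential in $H$.

Write $\|b\|_{x,j}$ for the norm (1) with library $\mathcal B^j_x$. For policies started at $x$, define
$$
\Phi_x(b)=\max_\pi\sum_{\tau\in\pi}\|b\circ p_\tau\|_{\mathrm{end}(\tau),k}.
$$
Thus $\Phi_o(w)$ is the largest total representation error that any policy can encounter. The central step is the following.

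**Proposition 1 (Coverage of all policies).** *If all measurements in Phase 1 are accurate, then $\Phi_o(w)\le\Lambda^k\delta$.*

**Proof Sketch.** Start with a well-represented vector $c\ge0$ at $x$. For each later node $y$, let $c_y$ be the vector delivered to $y$ by the best learned controller. Across an edge from $z$ to $y$, subtract from the incoming vector the largest multiple of $c_y$ that leaves it nonnegative. The remainder has lost a type from its support. It is a combination of two well-represented vectors, so induction handles it.

The multiples of the vectors $c_y$ evolve as a Markov flow. Because all remainders are nonnegative, the backward pass reaches each node almost as well as this flow does. Hence the flow through $y$ is at most $8k\,c_y$, unless it is negligible. A polynomial factor is lost once per type, and losses do not compound across layers. The full proof is in Appendix B.

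## 6 Conclusion

For any fixed number of environment types, a federation can learn the optimal personalization policy in polynomial time, however much the types differ. We have not optimized the constants in the exponents. It remains open whether similar guarantees hold with function approximation over states, and whether the exponent $k^2$ in the running time of Theorem 3 can be reduced to $k$.

## Appendix A: Auxiliary Results

### A.1 Proof of Lemma 1

Let $\lambda$ attain the minimum in (1), and put $\ell_b(v)=\lambda^\top v$. A column test $g$ has $\|g\|_\infty\le1$, so
$$
|\langle b,g\rangle-\lambda^\top\tilde g|\le\Big\|b-\sum_u\lambda_uu\Big\|_1+\sum_u|\lambda_u|\,|\langle u,g\rangle-\tilde g_u|\le\|b\|_{\mathcal B}.
$$
The general case follows by linearity. ∎

### A.2 Proof of Lemma 2

We can maximize a linear functional over $Z$ by maximizing over each list separately. We can also compute $\operatorname{span}Z$: for each Minkowski sum, take one element and all elements obtained by changing one summand. Let $q\le k$ be the dimension of this span. The case $q=0$ is trivial.

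Awerbuch and Kleinberg (2008) prove the following. Given a linear optimization oracle for a compact set spanning $\mathbb R^q$, one can find in polynomial time $q$ of its elements such that every element is a linear combination of them with coefficients in $[-2,2]$. Let $\mathcal N$ be these elements. The first inequality in (2) follows.

Use $\mathcal N$ as a basis. Then $Z\subseteq[-2,2]^q$ and $\|\ell\|_\infty\le\max_Z|\ell|$. Take a grid of at most $(5k/\eta)^k$ functionals that covers $[-1,1]^q$ to within $\eta/(4k)$ in sup norm. Let $\mathcal K$ contain a maximizer over $Z$ of each grid functional.

By scaling, assume $\|\ell\|_\infty=1$. The nearest grid functional differs from $\ell$ by at most $\eta/2$ on $Z$. Its maximizer is therefore within $\eta$ of optimal for $\ell$. This gives the second inequality. ∎

### A.3 One Step of a Backward Pass

Fix the pass of Phase 1 with index $j$ and destination $y$. Let $U_z(b)=\max_{g\in\mathcal F_z}\langle b,g\rangle$. For $z$ earlier than $y$, the maximum over all unsigned candidates is
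$$
\bar U_z(b)=\max_a\sum_{z'}U_{z'}\big(b\circ p_{(z,a,z')}\big).
$$
All tests in the pass have nonnegative vectors. Hence $U_z$ is coordinatewise monotone and positively homogeneous.

**Lemma 3.** *If the measurement at $z$ is accurate, then for all $b\ge0$,*
$$
U_z(b)\ge(1-\eta)\bar U_z(b)-3S\|b\|_{z,j}, \tag{5}
$$
$$
\bar U_z(b)\le2k\max_{g\in\mathcal N^j_{z\to y}}\langle b,g\rangle+3kS\|b\|_{z,j}. \tag{6}
$$

*Proof.* Put $\xi=S\|b\|_{z,j}$. By Lemma 1, $\ell_b(\tilde g)$ is within $\xi$ of $\langle b,g\rangle\ge0$ for every candidate $g$. The kernel inequality gives
$$
U_z(b)\ge\bar U_z(b)-2\xi-\eta\big(\bar U_z(b)+\xi\big).
$$
The spanner inequality gives $\bar U_z(b)\le\xi+2k\big(\max_{\mathcal N}\langle b,g\rangle+\xi\big)$. ∎

## Appendix B: Proof of Proposition 1

Each $\Phi_x$ is subadditive and positively homogeneous, and
$$
\Phi_x(b)=\|b\|_{x,k}+\max_a\sum_y\Phi_y\big(b\circ p_{(x,a,y)}\big), \tag{7}
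$$
where the sum is empty in layer $H$. For $b\ge0$ and $y\ne o$, (1) gives $\Phi_y(b)\le H\|b\|_1$. The libraries are nested, so $\|b\|_{x,j}$ is nonincreasing in $j$.

We prove the following statement by downward induction on $j$.

> $(P_j)$: For every node $x$ and every $c\ge0$ with at most $k-j$ nonzero coordinates, $\Phi_x(c)\le\Lambda^{k-j}\|c\|_{x,j}$.

The statement $(P_k)$ is trivial. The statement $(P_0)$ proves the proposition, since $\|w\|_{o,0}\le\delta$.

Assume $(P_j)$ for some $j\ge1$. Fix $x$ and $c\ge0$ with at most $k-j+1$ nonzero coordinates, and put $\omega=\|c\|_{x,j-1}$.

**Step 1: Reference vectors.** Put $c_x=c$. For $y$ in a later layer, put $c_y=c\circ g$, where $g\in\mathcal N^j_{x\to y}$ maximizes $\langle c,g\rangle=\|c\circ g\|_1$. Below, $z$ ranges over $x$ and the nodes of later layers.

Multiplication by a vector in $[0,1]^k$ does not increase the $\ell_1$-norm. Multiplying an optimal representation of $c$ in (1), and using (3), therefore gives
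$$
\|c_z\|_{z,j}\le\omega,\qquad\|c_z\circ p_{(z,a,y)}\|_{y,j}\le\omega. \tag{8}
$$

Call $x$ *live*. Call a later node $y$ live if $\|c_y\|_1>12S^2H\omega$, and *dead* otherwise.

**Step 2: Removing a type.** At each live $z$ before layer $H$, fix an action $a_z$ attaining the maximum in (7) for $b=c_z$. Put $v_{zy}=c_z\circ p_{(z,a_z,y)}$. When $y$ is live, define
$$
q_{zy}=\min_{m:\,c_y(m)>0}\frac{v_{zy}(m)}{c_y(m)},\qquad v'_{zy}=v_{zy}-q_{zy}c_y .
$$
Then $v'_{zy}\ge0$. Its support is contained in that of $c$, and it vanishes at a minimizing coordinate, which belongs to the support of $c$. So $(P_j)$ applies to $v'_{zy}$, and (8) gives
$$
\Phi_y(v_{zy})\le q_{zy}\Phi_y(c_y)+\Lambda^{k-j}(1+q_{zy})\,\omega. \tag{9}
$$

Set $d(x)=1$. With sums over live $z$ in the layer before $y$, define
$$
d(y)=\sum_zd(z)q_{zy}\quad(y\text{ live}),\qquad V(y)=\sum_zd(z)\|v_{zy}\|_1\quad(y\text{ live or dead}).
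$$
For live $y\ne x$, the inequality $v_{zy}\ge q_{zy}c_y$ gives $d(y)\|c_y\|_1\le V(y)$.

**Step 3: Bounding the flow.** We show by induction on layers that
$$
d(y)\le8k\quad(y\text{ live}),\qquad V(y)\le96kS^2H\omega\quad(y\text{ dead}). \tag{10}
$$
Let $y$ lie in layer $h_y$, and consider the pass with index $j$ and destination $y$. For each layer $h$ from that of $x$ up to $h_y-1$, put
$$
\Psi_h=\sum_{z\text{ live in layer }h}d(z)\,\bar U_z(c_z).
$$
The first of these equals $\bar U_x(c)$. The last is at least $V(y)$, because $U_y(b)=\|b\|_1$ for $b\ge0$.

For live $z$ in a layer $h<h_y-1$, monotonicity, (5) and (8) give
$$
\bar U_z(c_z)\ge\sum_{z'\text{ live}}U_{z'}(v_{zz'})\ge\sum_{z'\text{ live}}q_{zz'}\big[(1-\eta)\bar U_{z'}(c_{z'})-3S\omega\big].
$$
Multiply by $d(z)$ and sum over $z$. Since $d(z')\le8k$ by induction,
$$
\Psi_h\ge(1-\eta)\Psi_{h+1}-24kS^2\omega .
$$
As $(1-\eta)^H\ge1/2$, we obtain $\bar U_x(c)\ge V(y)/2-24kS^2(H-1)\omega$. By (6), $\bar U_x(c)\le2k\|c_y\|_1+3kS\omega$. Therefore
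$$
V(y)\le4k\|c_y\|_1+48kS^2H\omega .
$$
For live $y$ the right side is at most $8k\|c_y\|_1$, so $d(y)\le8k$. For dead $y$ it is at most $96kS^2H\omega$. This proves (10).

**Step 4: Summing.** For live $z$, (7), (8) and (9) give
$$
\Phi_z(c_z)\le\omega+\sum_{y\text{ live}}\Big[q_{zy}\Phi_y(c_y)+\Lambda^{k-j}(1+q_{zy})\omega\Big]+H\sum_{y\text{ dead}}\|v_{zy}\|_1 .
$$
Multiply by $d(z)$ and sum over live $z$. The terms $d(y)\Phi_y(c_y)$ with $y\ne x$ cancel. By (10), $D=\sum_{z\text{ live}}d(z)\le9kSH$. Hence
$$
\begin{aligned}
\Phi_x(c)&\le D\omega+\Lambda^{k-j}(S+1)D\omega+H\sum_{y\text{ dead}}V(y)\\
&\le\Lambda^{k-j}\omega\,\big(9kSH+18kS^2H+96kS^3H^3\big)\le\Lambda^{k-j+1}\omega .
\end{aligned}
$$
This is $(P_{j-1})$. ∎

## Appendix C: Proof of Theorem 1

### C.1 Resources

By (3), each increment of $j$ multiplies the largest library size by at most $(1+kSH)(1+SA)$. So every measured matrix has at most $(4kS^2AH)^k$ rows. By Lemma 2, it has at most $SA\big((10kH)^k+1\big)$ columns. There are at most $k(SH)^2+SH$ matrices.

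Each entry is estimated from fresh episodes. Apply Hoeffding's inequality conditionally on the past, followed by a union bound. With $(2kSAH)^{O(k)}\varepsilon^{-2}\log(2/\zeta)$ episodes, all measurements are accurate with probability $1-\zeta$. This event does not involve the rewards, and we assume it from now on.

Nodes in one layer are processed in parallel, as are destinations in one layer. This gives at most $kH^2+H$ rounds. Tests are stored through pointers to their successors, and each list $\Theta_x$ has at most $(20kH^2/\varepsilon)^k$ elements. The time bounds follow from Lemma 2.

### C.2 The Fit Is Feasible and Stable

Put $R_H=0$ and $R_h=(R_{h+1}+1)/(1-\eta)$, so that $R_h\le2H$. We claim that every fit in layer $h$ is feasible with $\|\theta\|_1\le R_h$.

Let $Z$ be the set of signatures of signed candidates at $x$ in Phase 2, and let $\mathcal K$ be its kernel. Since $Z$ is symmetric, (2) gives $(1-\eta)\max_Z\ell\le\max_{\mathcal K}\ell$ for every $\ell$. By the separation theorem,
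$$
(1-\eta)\operatorname{conv}Z\subseteq\operatorname{conv}\mathcal K .
$$
By induction, the vector $r_e\mathbf 1+\alpha_y$ in (4) has coefficient norm at most $R_{h+1}+1$ over $\mathcal T_y$. Convex hulls commute with Minkowski sums, so
$$
\tilde t\in(R_{h+1}+1)\operatorname{conv}Z\subseteq R_h\operatorname{conv}\mathcal K .
$$
This proves the claim.

A target $t$ and its fit $\alpha$ both have weight $2HS$, and they share a signature. By Lemma 1,
$$
|\langle b,t\rangle-\ell_b(\tilde t)|\le2HS\|b\|_{x,k},\qquad|\langle b,\alpha\rangle-\ell_b(\tilde t)|\le2HS\|b\|_{x,k}. \tag{11}
$$
Also $\|t\|_\infty\le2H$.

### C.3 Policy Evaluation

Consider a fitted controller $\pi$. Let $t_\tau$ and $\alpha_\tau$ be the target and fit at the vertex reached by $\tau$. By (4),
$$
\langle b_\tau,t_\tau\rangle=\sum_{e:\,\tau e\in\pi}\big(r_e\|b_{\tau e}\|_1+\langle b_{\tau e},\alpha_{\tau e}\rangle\big).
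$$
Summing over $\tau$ and applying (11) and Proposition 1 gives
$$
|\langle w,\alpha_\emptyset\rangle-J(\pi)|=\Big|\sum_{\tau\in\pi,\,|\tau|<H}\langle b_\tau,\alpha_\tau-t_\tau\rangle\Big|\le4HS\Lambda^k\delta. \tag{12}
$$
The reported coordinate is within $2HS\delta$ of $\langle w,\alpha_\emptyset\rangle$. This proves part 2.

### C.4 Control

For $b\ge0$, let $W_x(b)=\max_{\alpha\in\Theta_x}\langle b,\alpha\rangle$. The maximum of $\langle b,t\rangle$ over all targets is
$$
\bar W_x(b)=\max_a\sum_{e=(x,a,y)}\big(r_e\|b\circ p_e\|_1+W_y(b\circ p_e)\big).
$$
Put $\xi=2HS\|b\|_{x,k}$. By (11), $|\ell_b(\tilde t)|\le2H\|b\|_1+\xi$ for every target. The kernel inequality and (11) then give
$$
W_x(b)\ge\bar W_x(b)-2H\eta'\|b\|_1-3\xi .
$$
Unrolling this along an optimal policy $\pi^*$ and using Proposition 1,
$$
W_o(w)\ge J(\pi^*)-2H^2\eta'-6HS\Lambda^k\delta .
$$
Choosing the root vertex by its signature loses at most $4HS\delta$. By (12), the returned controller satisfies
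$$
J(\hat\pi)\ge J(\pi^*)-2H^2\eta'-14HS\Lambda^k\delta=J(\pi^*)-\varepsilon .
$$
This proves part 1. ∎

## Appendix D: Proof of Theorem 2

**Construction.** The states are *wait*, *out*, and registers $0,\dots,S-3$. The state *out* is absorbing. The first move leads to register $0$. It is followed by $k-1$ blocks of $L=\lfloor H/k\rfloor$ steps.

During the first $L-1$ steps of a block, the actions $a\in\{0,1\}$ send register $s$ to $2s+a\bmod(S-2)$. Any other action in a register is a *guess*, identified by its step, register and action. A guess leads to *wait* if the type survives it, and to *out* otherwise. The agent stays in *wait* until the last step of the block. That step sends *wait* to register $0$ and every other state to *out*.

Each block has a secret correct guess, made after at least $\lceil\log_2S\rceil$ steps, when every register is reachable. The number of possible secrets per block is
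$$
K=(L-1-\lceil\log_2S\rceil)(S-2)(A-2)\ge\max\{2,\ SAH/(48k)\}.
$$
The types $0,\dots,k-1$ have equal weights. In block $j$:

- types $m>j$ survive every guess;
- type $j$ survives exactly the wrong guesses;
- types $m<j$ survive exactly the correct guess.

After the last block, register $0$ moves to *wait* and pays $1$ with probability $1/2$, and otherwise moves to *out*. For type $0$ this probability is $1/2+\Delta$, where $\Delta=2k\varepsilon\le1/4$. All other rewards are zero, and any remaining steps are idle.

**Analysis.** During the blocks, a policy follows a single path until it is out. It therefore determines one sequence of guesses. By induction, after $j$ guesses the survivors are the types above $j$ and exactly one type in $\{0,\dots,j\}$. That type is $0$ exactly when all $j$ guesses were correct.

Each guess thus eliminates one type, whatever the secret. The law of an episode differs from its law for $\Delta=0$ only when all guesses are correct. For $\Delta=0$ it does not depend on the secret. Guessing everything correctly gains $\Delta/k=2\varepsilon$, so an $\varepsilon$-optimal policy identifies the secret among $Q=K^{k-1}$ possibilities.

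An episode with all guesses correct contributes Kullback–Leibler divergence
$$
\tfrac1k\,\mathrm{KL}\big(\mathrm{Ber}(\tfrac12)\,\|\,\mathrm{Ber}(\tfrac12+\Delta)\big)\le3\Delta^2/k=12k\varepsilon^2 .
$$
Each episode tries at most one secret. By the chain rule, the divergence from the $\Delta=0$ experiment, averaged over secrets, is at most $12nk\varepsilon^2/Q$. Pinsker's and Jensen's inequalities bound the average success probability by
$$
1/Q+\sqrt{6nk\varepsilon^2/Q}.
$$
Since $Q\ge2$, success probability $3/4$ requires $n\ge Q/(96k\varepsilon^2)$. ∎

## Appendix E: Proof of Theorem 3

Here $\|\cdot\|$ is the Euclidean or operator norm, $n_E=S^2AH$ bounds the number of edges, and $\delta\in(0,1/2)$ is chosen at the end.

A *model* consists of a unit vector $\rho\in\mathbb R^k$ and transition vectors $p_e$. Its type weights are $\rho_m^2$. The true model has $\rho=\sqrt w$.

A *weighted probe* at $x$ runs a policy $\pi$ from $o$. It outputs a weight $f(\tau)\in[-1,1]$ if it arrives at $x$ by the path $\tau$, and outputs $0$ if it misses $x$. Its vector in a model is
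$$
u=\sum_{\tau\in\pi\text{ ending at }x}f(\tau)\,\rho\circ p_\tau .
$$
Then $\|u\|\le1$, and the mean output is $\langle\rho,u\rangle$. If one agent runs two probes $u$ and $v$, the product of the outputs has mean $\langle u,v\rangle$.

### E.1 Comparing Two Models

Take models $(\rho,p)$ and $(\hat\rho,\hat p)$ and an orthogonal matrix $T$. Hats denote quantities in the second model. Put
$$
E_e=T\operatorname{diag}(p_e)-\operatorname{diag}(\hat p_e)T,\qquad\text{so that }\|E_e\|\le2 .
$$
Let $u$ be a weighted probe at $x$, let $e=(z,a,y)$ have $z$ earlier than $x$, and let $m\in[k]$. The *derived probe* $u^{e,m}$ at $z$ uses the policy of $u$. Its weight at $\tau$ is the expected output of $u$ after the history $\tau e$, in type $m$ of the second model. The weight is zero if the policy does not choose $a$ at $\tau$.

**Lemma 4.** $\displaystyle\|Tu-\hat u\|\le\|T\rho-\hat\rho\|+\sqrt k\sum_e\max_m\|E_eu^{e,m}\|.$

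*Proof.* For $\tau=e_1\cdots e_h$, telescoping gives
$$
T(\rho\circ p_\tau)-\hat p_\tau\circ T\rho=\sum_{i=1}^h\hat p_{e_{i+1}\cdots e_h}\circ E_{e_i}\big(\rho\circ p_{e_1\cdots e_{i-1}}\big).
$$
Multiply by $f(\tau)$ and sum over $\tau$. Coordinate $m$ of the right side becomes $\sum_e(E_eu^{e,m})_m$. The left side becomes $Tu-\hat f\circ T\rho$, where $\hat f=\sum_\tau f(\tau)\hat p_\tau\in[-1,1]^k$. Since $\hat u=\hat f\circ\hat\rho$, the lemma follows. ∎

### E.2 The Algorithm

Start with an empty library $\mathcal B_x$ of weighted probes at each node. Repeat the following steps $R$ times.

**Embed.** List the empty probe, all library probes, and their extensions by one edge. Estimate their Gram matrix $G$ by paired assignments. Take a nearest positive semidefinite matrix $\tilde G$ of rank at most $k$, and factor it into vectors $\tilde u\in\mathbb R^k$. The orthogonal Procrustes formula and the inequality of Powers and Størmer (1970) give
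$$
\min_{Q\text{ orthogonal}}\sum_u\|\tilde u-Qu\|^2\le\|\tilde G^{1/2}-G^{1/2}\|_F^2\le\|\tilde G-G\|_{\rm tr}.
$$
So a number of assignments polynomial in the list size and $1/\delta$ ensures that $\|\tilde u-Qu\|\le\delta$ for one orthogonal $Q$ and all listed $u$. Assume this holds in every iteration.

**Fit.** Enumerate an operator-norm $\delta$-net of orthogonal matrices $O$, of size $(2k/\delta)^{O(k^2)}$. For each $O$, use linear programming to seek transition vectors $\hat p$ with
$$
\big\|O\,\widetilde{u\circ p_e}-\hat p_e\circ O\tilde u\big\|_\infty\le4\delta\qquad(u\in\mathcal B_x,\ e\text{ leaving }x).
$$
The true $p$ is feasible when $\|O-Q^{-1}\|\le\delta$. Take any feasible pair $(O,\hat p)$, and put $\hat\rho=O\tilde\rho/\|\tilde\rho\|$. With $T=OQ$, we have
$$
\|T\rho-\hat\rho\|\le2\delta,\qquad\|E_eu\|\le6\sqrt k\,\delta\quad(u\in\mathcal B_x,\ e\text{ leaving }x). \tag{13}
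$$

**Span.** For each $x\ne o$, run a backward pass in the fitted model. Start from $\mathbf 1$ at $x$ and $\mathbf 0$ elsewhere in its layer. Select $\eta$-kernels of *signed* candidates, using their exact vectors as signatures. Let $\mathcal N_x$ be the spanner at the root, viewed as weighted probes at $x$. Let $\mathcal N_o$ contain the empty probe.

The candidate sets are symmetric, so each kernel preserves every linear maximum up to a factor $1-\eta$. The whole pass loses a factor at most $2$. Hence every weighted probe $v$ at $x$ and every linear functional $\ell$ satisfy
$$
|\ell(\hat v)|\le4k\max_{u\in\mathcal N_x}|\ell(\hat u)|. \tag{14}
$$

**Extend.** Add every $u\in\mathcal N_x$, and all of its derived probes, to the libraries at their nodes. These probes are controllers that also remember a sign, so their weights are computable by backward induction.

**Plan.** Compute an $\varepsilon/4$-optimal controller for the fitted model by running `FedProbe` with exact expectations.

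After the last iteration, estimate the values of the $R$ controllers to within $\varepsilon/4$ from fresh episodes. Return the best one.

### E.3 Analysis

Every library has size at most $n=R\cdot\mathrm{poly}(k,S,A,H)$. At the start of an iteration, define from the true vectors
$$
\Sigma_x=\delta^2I+\sum_{u\in\mathcal B_x}uu^\top .
$$
Call the iteration *quiet* if every probe $v$ that it adds at a node $x$ satisfies $v^\top\Sigma_x^{-1}v\le1$.

We use the standard elliptical potential argument. An iteration that is not quiet at least doubles some $\det\Sigma_x$. There are thus at most $(SH+1)k\log_2(1+n/\delta^2)$ such iterations. Taking $R=\mathrm{poly}(k,S,A,H)\log(1/\delta)$ guarantees a quiet one.

Fix a quiet iteration, and put $\beta=7\delta\sqrt{kn}$. By (13), every edge $e$ leaving $x$ satisfies
$$
\|E_e\Sigma_x^{1/2}\|^2\le4\delta^2+36kn\delta^2\le\beta^2 .
$$
So $\|E_ev\|\le\beta$ for every probe $v$ added at $x$. For $u\in\mathcal N_x$, Lemma 4 now gives $\|Tu-\hat u\|\le2\sqrt k\,n_E\beta$. Therefore, for $e$ leaving $x$,
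$$
\|E_eT^{-1}\hat u\|\le\|E_eu\|+2\|Tu-\hat u\|\le5\sqrt k\,n_E\beta .
$$
By (14), *every* weighted probe $v$ at $x$ satisfies $\|E_eT^{-1}\hat v\|\le20k^{3/2}n_E\beta$.

Apply Lemma 4 again, with the two models exchanged and $T^{-1}$ in place of $T$. The new error matrices are $-T^{-1}E_eT^{-1}$. Thus every weighted probe satisfies
$$
\|T^{-1}\hat v-v\|\le2\delta+20k^2n_E^2\beta .
$$
By (13), its mean outputs in the two models differ by at most $21k^2n_E^2\beta$.

The value of a policy is a sum of at most $n_E$ such means, one for each edge. Hence
$$
\max_\pi|\hat J(\pi)-J(\pi)|\le21k^2n_E^3\beta\le\mathrm{poly}(k,S,A,H)\,\delta\sqrt{\log(1/\delta)} .
$$
Choose $\delta$ inverse polynomial in $k,S,A,H,1/\varepsilon$ so that this is at most $\varepsilon/8$. The controller of the quiet iteration is then $\varepsilon/2$-optimal, and the returned controller is $\varepsilon$-optimal.

Only polynomially many means are estimated, each to inverse-polynomial accuracy. Hoeffding's inequality and a union bound give the sample bound. The enumeration of $O$ and the planning steps give the time bound. ∎
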